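# Two Step Tests and a Square-Root Law for Voltage Regulation of a Fast-Slewing Buck Converter With Bounded Time-Varying ZIP Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buck converter feeding a ZIP load and an inductive line is studied when the load components, the input voltage and the matched and mismatched disturbances vary arbitrarily within known intervals. The duty ratio is confined to $[0,1]$. Neither a disturbance model nor a passive load is assumed. Instead, explicit inequalities require a sufficiently damped line and enough voltage headroom to slew quickly across the load range. Under these inequalities, a voltage tolerance can be held for all waveforms, with zero steady-state error for constant ones, if and only if two open-loop step tests are passed. One current-mode controller then holds the tolerance from the largest possible domain. When its update intervals tend to zero, its asymptotic error on every waveform is at most a constant times the square root of the best error attainable with full knowledge of the future. No causal controller improves this exponent. For stable single-input single-output linear plants without zeros on the imaginary axis, a law of this kind holds exactly when the plant is minimum phase, and the sharp exponent is the reciprocal of the relative degree.

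**Index Terms:** DC-DC buck converter, ZIP load, mismatched disturbance, input saturation, invariant set, output regulation.

## I. Introduction

### A. Literature review

A converter in a DC distribution system must keep its voltage within a tolerance while its load changes without warning. The load is commonly modeled by impedance, current and power components in parallel (a ZIP load). It acts on the capacitor, whereas the bounded duty ratio acts on the inductor. A load change is therefore a mismatched disturbance and cannot be cancelled at once.

For constant ZIP loads, passivity-based designs give robustness to unknown load parameters [2], local input-to-state stability [3] and enlarged regions of attraction [4]. Time-varying loads generated by an exosystem are treated in [5]. He, Zhang, Shang, Namazi, Zhou and Guerrero [1] combine energy shaping with an exosystem-based observer for a buck converter with a ZIP load and a power line. They estimate the domain of attraction for known disturbances under the passivity condition $RP<v_\star^2$, and give a local argument for the loop with the observer. Saturation is not part of their analysis.

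The fastest response of a buck converter to a single current step, and the capacitance it needs, are well understood [6], [7]. A single step does not by itself cover a load that changes again during the transient. That is a robust invariance problem [8]. Robust barrier functions give inner estimates of its solution under bounded inputs and mismatched disturbances [9].

In output regulation with saturation, the usual hypotheses are an exosystem and a steady-state input strictly inside its limits [10], [11]. Sliding mode control dispenses with the exosystem but requires the control to dominate the disturbance [12]. Funnel control either needs a sufficiently large saturation level or widens the error funnel during saturation [13]. Comparisons with a controller that knows the future have been developed for quadratic costs and unconstrained inputs [14], [15].

Two questions behind [1] thus remain. Which time-varying disturbances can the converter withstand, and from which states? And how much is lost when no model of them is available?

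### B. Contribution

Both questions are answered for the three-state nonlinear model of [1], with bounded disturbances, under the damping, headroom and slew-time inequalities of Assumption 1. To our knowledge, the following results are new.

1) Robust regulation within a given tolerance is possible if and only if two step tests are passed. The largest domain from which the tolerance can be held is then found exactly, among states whose line current is consistent with that tolerance.

2) One controller attains this domain. With vanishing update intervals, it also rejects every admissible disturbance that any duty ratio signal could reject. No exosystem or saturation margin is needed. In general its asymptotic error is $O(\sqrt{\mathrm{OPT}})$, where $\mathrm{OPT}$ is the best error with full preview, and the exponent is optimal.

3) For stable scalar linear plants of relative degree $\nu$ without imaginary-axis zeros, the optimal law is $\mathrm{OPT}^{1/\nu}$ in the minimum phase case. Otherwise no such law exists.

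Section II formulates the problem. Section III proves the converter results, and Section IV treats linear plants. Section V evaluates the circuit of [1], and Section VI concludes.

## II. System model and problem formulation

### A. System model

The averaged continuous-conduction model of [1], with state $x=(i_1,v,i_2)$ and currents of either sign, is

$$
\begin{aligned}
L_1\dot i_1&=-ri_1+\mu E-v+d_1,\\
C\dot v&=i_1-i_2-\ell(v,t),\qquad \ell=Gv+I+P/v,\\
L_2\dot i_2&=v-R_2i_2+d_3 .
\end{aligned}\tag{1}
$$

Here $i_1$ is the inductor current, $v>0$ the output voltage, $i_2$ the line current and $\mu\in[0,1]$ the duty ratio. The constants $L_1,L_2,C,r,R_2$ are positive. The load conductance is $G=1/R$, and the disturbance $d_2$ of [1] is absorbed in $I$.

The disturbance $w=(E,d_1,d_3,G,I,P)$ is any measurable function with values in a compact box $W$. Superscripts $\pm$ denote the bounds of each component, and $E^->0$. The *heavy* corner of $W$ is
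$$w_H=(E^-,d_1^-,d_3^+,G^+,I^+,P^+),$$
and the *light* corner $w_L$ is the opposite one. Their load characteristics are $\ell_H(v)$ and $\ell_L(v)$.

Fix a reference $v_\star$ and a tolerance $\delta\in(0,v_\star)$. Write $e=v-v_\star$ and $j=i_1-i_2$, and put

$$j_H=\ell_H(v_\star),\quad j_L=\ell_L(v_\star),\quad z_H=\frac{v_\star+d_3^+}{R_2},\quad z_L=\frac{v_\star+d_3^-}{R_2},\quad \Delta=j_H-j_L .$$

The two extreme operating points are $x_H=(j_H+z_H,v_\star,z_H)$ and $x_L=(j_L+z_L,v_\star,z_L)$. Initial states are taken in

$$\mathcal D=\{x:\ |e|\le\delta,\ \ z_L-\delta/R_2\le i_2\le z_H+\delta/R_2\}.\tag{2}$$

The bounds on $i_2$ persist as long as $|e|\le\delta$. On $\mathcal D$ we have $|\dot i_2|\le S:=(d_3^+-d_3^-+2\delta)/L_2$. Let $\Lambda_0$ be the maximum of $|\partial\ell/\partial v|$ over $|e|\le\delta$ and $W$, and fix $\Lambda\ge\Lambda_0+1/R_2$.

### B. Problem formulation

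**Assumption 1.** The line satisfies

$$R_2/L_2\ge r/L_1,\qquad \delta<R_2\Delta .\tag{3}$$

There are constants $k,b,C^0>0$ such that

$$
\begin{aligned}
E^-+d_1^--v_\star-\delta-r(j_H+k\delta+z_H+\delta/R_2)&\ge b+L_1S,\\
v_\star-\delta-d_1^++r(j_L-k\delta+z_L-\delta/R_2)&\ge b+L_1S,
\end{aligned}\tag{4}
$$

and, with $\gamma=(\Delta+2k\delta)/b$ and $T=L_1\gamma$,

$$k>(5+\exp(r\gamma))\Lambda,\qquad (k+5\Lambda+2\gamma)T<C^0\le C .\tag{5}$$

This assumption is in force through Section III. Let $J=[j_L-k\delta,\,j_H+k\delta]$. By (4), on $\mathcal D$ and for every $w$,

$$
\begin{aligned}
\mu=1,\ j\le\max J&\ \Longrightarrow\ \dot i_1\ge S+b/L_1,\quad \dot j\ge b/L_1,\\
\mu=0,\ j\ge\min J&\ \Longrightarrow\ \dot i_1\le -S-b/L_1,\quad \dot j\le -b/L_1 .
\end{aligned}\tag{6}
$$

Thus $b$ is a voltage headroom, and $T$ bounds the time needed to slew across $J$. The sign of the load slope is unrestricted.

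A *causal controller* is, for a given initial state, any deterministic map $w\mapsto\mu$ such that disturbances that agree before a time $t$ give inputs that agree almost everywhere before $t$. It may know all parameters and the present disturbance. The objectives are:

- **(P1)** $|e(t)|\le\delta$ for all $t\ge0$ and all $w$.
- **(P2)** $e(t)\to0$ for every constant $w$.

Performance on an individual waveform is compared with

$$\mathrm{OPT}(w)=\inf\ \limsup_{t\to\infty}|e^\circ(t)|.\tag{7}$$

The infimum is over all global solutions $x^\circ$ of (1) with disturbance $w$, from any initial state and with any measurable $\mu^\circ\in[0,1]$. No causality is imposed in (7). A solution that ceases to exist is assigned infinite error.

To define the tests, let $\sigma(x)=\ell_H(v)-j$ for $x\in\mathcal D$. If $\sigma(x)\le0$, put $N(x)=e$. Otherwise, the *heavy run* from $x$ applies $\mu=1$ and $w=w_H$ until $v$ first stops falling, and $N(x)$ is the error at that time. Likewise, put $U(x)=e$ if $j\le\ell_L(v)$. Otherwise $U(x)$ is the error at the end of the *light run*, which applies $\mu=0$ and $w=w_L$ until $v$ first stops rising.

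For these runs only, $\ell_H$ and $\ell_L$ are continued outside $|e|\le\delta$ as smooth functions on $\mathbb R$ with bounded derivatives and values in $J$. This is possible because $\Lambda_0<k$. The continuation affects neither the *step tests*

$$N(x_L)\ge-\delta,\qquad U(x_H)\le\delta,\tag{8}$$

nor the set

$$\Omega=\{x\in\mathcal D:\ N(x)\ge-\delta,\ U(x)\le\delta\}.\tag{9}$$

## III. Controller design and stability analysis

The controller below makes a binary decision at update times $0=t_0<t_1<\cdots$, where $t_n\to\infty$ and $h=\limsup(t_{n+1}-t_n)<\infty$.

**Theorem 1.** Let Assumption 1 hold.

(a) Some causal controller achieves (P1) and (P2) from some state in $\mathcal D$ if and only if (8) holds.

(b) If (8) holds, the controller (13), (14), (17) achieves (P1) from every state in $\Omega$. No causal controller achieves (P1) from a state in $\mathcal D\setminus\Omega$.

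(c) If (8) holds, the same controller satisfies, for every $x(0)\in\Omega$ and every $w$,
$$\limsup_{t\to\infty}|e(t)|\le c\left(\sqrt{\mathrm{OPT}(w)}+h\right).\tag{10}$$
The constant $c$ depends only on the circuit, $W$ and the design constants.

(d) There are $c_0,\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, every initial state and every causal controller, some $w$ has $\mathrm{OPT}(w)\le\eta$ and $\limsup|e|\ge c_0\sqrt\eta$.

The proof has four steps.

1. The gradient of $N$ is analyzed, which gives the necessary conditions.
2. Two current limits are constructed that keep $\Omega$ invariant.
3. An observer chooses between the limits, and (10) is proved.
4. A pulse train gives the lower bound.

Each argument has a mirror image, obtained by exchanging heavy with light and $\mu=1$ with $\mu=0$, and reversing signs. Only one side is written out.

### A. Necessary conditions

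The use of extremal trajectories as barriers goes back to Isaacs [16]; see also [9]. Let $f$ denote the vector field of the heavy run.

**Proposition 1.** Every heavy run ends, and $N\in C^1(\mathcal D)$. The gradient $\nabla N=(p_1,p_v,p_2)$ equals $(0,1,0)$ where $\sigma\le0$. Where $\sigma>0$,

$$\nabla N\cdot f=0,\qquad 0<-p_2\le p_1,\qquad \sigma p_v\ge\frac{Cb}{L_1}\,p_1 .\tag{11}$$

*Proof.* During the run, $v$ decreases, $i_2\le z_H+\delta/R_2$ and $j\le\ell_H(v)\le\max J$. Hence $\dot i_1\ge S+b/L_1$ by (4). Also $L_2\ddot i_2=\dot v-R_2\dot i_2\le-R_2\dot i_2$, so $\dot i_2\le S$. Therefore $\dot j\ge b/L_1$, and the run ends at a finite time $\theta$, with $\dot\sigma(\theta)=-\dot j(\theta)<0$.

By the implicit function theorem, $\theta$ and $N$ are $C^1$ on $\{\sigma\ge0\}$. Since $\dot v(\theta)=0$, we have $\nabla N(x)=p(0)$, where
$$\dot p=-Df(x(t))^{\top}p,\qquad p(\theta)=(0,1,0).$$
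On $\{\sigma=0\}$ this agrees with the gradient of $e$, so $N\in C^1(\mathcal D)$.

The product $p\cdot f$ is constant along the run and vanishes at $\theta$. With $\rho_1=r/L_1\le\rho_2=R_2/L_2$, the adjoint equation gives
$$p_1(t)=\frac1C\int_t^\theta \exp(-\rho_1(s-t))\,p_v(s)\,ds,\qquad -p_2(t)=\frac1C\int_t^\theta \exp(-\rho_2(s-t))\,p_v(s)\,ds .$$
If $t<\theta$ and $p_v>0$ on $(t,\theta]$, then $0<-p_2(t)\le p_1(t)$. At time $t$, the identity $p\cdot f=0$ then yields
$$\sigma p_v/C=p_1\dot i_1+p_2\dot i_2\ge p_1b/L_1>0 .\tag{12}$$
Thus $p_v$ has no last zero in $[0,\theta)$, so it is positive throughout. Taking $t=0$ proves (11). ∎

**Proposition 2.** If a causal controller achieves (P1) from $x(0)\in\mathcal D$, then $x(t)\in\Omega$ for all $t$ and $w$. If it also achieves (P2), then (8) holds.

*Proof.* Suppose that $N(x(t'))=-\delta-\epsilon$ with $\epsilon>0$, and continue the disturbance after $t'$ by $w_H$. The state stays in $\mathcal D$ by (P1). Wherever $N<-\delta$ we have $\sigma>0$, and (11) gives
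$$\dot N=p_1E^-(\mu-1)/L_1\le0 .$$
So $N\le-\delta-\epsilon$ forever. The set $\{x\in\mathcal D:N\le-\delta-\epsilon,\ \sigma\le1\}$ is compact and $\sigma>0$ on it. Hence $C\dot v=-\sigma$ stays below a negative constant, which contradicts (P1). The argument for $U$ is the mirror image.

Now let $w\equiv w_L$ and assume (P2). Then $i_2\to z_L$. By the mean value theorem, $\dot e\to0$ along some sequence of times tending to infinity, and along it $x\to x_L$. Since $\Omega$ is closed, $x_L\in\Omega$. Likewise $x_H\in\Omega$. ∎

### B. Current-limit design

The lower boundary of $\Omega$ calls for $\mu=1$, and the upper boundary calls for $\mu=0$. The issue is whether a disturbance can create both demands at once. The following limits separate them. Put

$$
\begin{aligned}
\psi_-&=j_L+\max(i_2,z_L)+\varphi(-e),\\
\psi_+&=j_H+\min(i_2,z_H)-\varphi(e),
\end{aligned}
\qquad
\varphi(s)=\begin{cases}(\Delta/\delta+\Lambda)s,&s\ge0,\\ ks,&s\le0.\end{cases}\tag{13}
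$$

On $\mathcal D$,
$$\psi_+-\psi_-\ge\Delta-(\Delta/\delta+\Lambda-k)|e|-\delta/R_2>0,$$
as is seen at $|e|=0$ from (3) and at $|e|=\delta$ from (5).

Each interval $[t_n,t_{n+1})$ is declared *raising*, with $\psi=\psi_+$, or *lowering*, with $\psi=\psi_-$. The duty ratio is set by the comparator

$$\mu=1\ \text{ if } i_1<\psi,\qquad \mu=0\ \text{ if } i_1>\psi,\qquad \mu\in[0,1]\ \text{ if } i_1=\psi .\tag{14}$$

This differential inclusion has local solutions [17], and they are unique forward in time. Indeed, take two solutions from one state on an update interval. Let $D$ be the running maximum of $|v-v'|+|i_2-i_2'|$, and let $c_\psi$ be a Lipschitz constant of $\psi$. Then $i_1-i_1'>c_\psi D$ implies $\mu\le\mu'$. Hence $|i_1-i_1'|=O(D)$, and Gronwall's inequality gives $D=0$.

**Proposition 3.** If (8) holds, then $\Omega$ contains the operating point with $v=v_\star$ of every constant $w\in W$. Under (14), solutions starting in $\Omega$ are global and stay in $\Omega$, for every $w$ and every choice of raising and lowering intervals.

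*Proof.* **Step 1: $N\ge-\delta$ at every point of $\mathcal D$ with $i_1\ge\psi_-$.**

By Proposition 1, $N$ is nondecreasing in the directions $(1,0,0)$, $(0,0,-1)$ and $(1,0,1)$. It therefore suffices to consider the curve
$$X(e)=(j_L+z_L+\varphi(-e),\ v_\star+e,\ z_L),\qquad |e|\le\delta .$$
At $X(0)=x_L$ the claim is the first test.

For $e\ge0$ we have $\sigma(X(e))\le\Delta+(\Lambda+k)\delta\le b\gamma$. Proposition 1 and (5) give $p_v\ge(C/T)p_1\ge kp_1$. Thus $N(X(e))$ is nondecreasing on $[0,\delta]$.

For $e\le0$ the curve is the segment from $x_L$ to $x'=X(-\delta)$. At $x'$ we have $v'=v_\star-\delta$ and $j'=j_H+\Lambda\delta$. Let $x\ne x'$ be a point of this segment with $N(x)=-\delta$. Then $\sigma(x)>0$, and its heavy run $x(t)$ has $v'\le v(t)\le v_\star$. Along the run,
$$\frac{d}{dt}\,p\cdot(x'-x(t))=-p\cdot\big[f(x(t))+Df(x(t))(x'-x(t))\big].$$

The two current components of $f$ are affine, so in the bracket they equal those of $f(x')$. By (6) and $0\le-p_2\le p_1$, they contribute a nonnegative amount to the scalar product. The voltage component of the bracket is
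$$\frac{j'-\ell_H(v)-\ell_H'(v)(v'-v)}{C}\ge\frac{j'-j_H-\Lambda_0\delta}{C}>0 .$$
Consequently
$$\nabla N(x)\cdot(x'-x)>p(\theta)\cdot(x'-x(\theta))=0 .$$
So $N$ cannot cross $-\delta$ downward along the segment. This proves Step 1.

By symmetry, $U\le\delta$ wherever $i_1\le\psi_+$. Every operating point satisfies $\psi_-\le i_1\le\psi_+$, so it lies in $\Omega$.

**Step 2: invariance.** Suppose that $x(0)\in\Omega$ and that the solution lies in $\mathcal D$ on $[0,t']$. Wherever $N<-\delta$, Step 1 gives $i_1<\psi_-<\psi_+$, so $\mu=1$. The components of $\dot x-f$ are then nonnegative, nonnegative and nonpositive, respectively, and (11) gives $\dot N\ge0$. Hence $N\ge-\delta$ on $[0,t']$. Likewise $U\le\delta$.

It remains to show that the solution stays in $\mathcal D$ shortly after $t'$. Only $|e(t')|=\delta$ needs attention, say $e(t')=-\delta$. Then $N\ge-\delta$ forces $\sigma\le0$ at $t'$. If $\sigma=0$, then $j<j_H+\Lambda\delta$, so $i_1<\psi_-$, and $j$ increases for a short time by (6) and continuity. If $\sigma<0$, then $j>\ell_H(v_\star-\delta)$ for a short time by continuity. In both cases, with the original ZIP characteristic,
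$$C\dot v\ge\ell_H(v_\star-\delta)-\ell_H(v).$$
The comparison lemma gives $v\ge v_\star-\delta$. Finally, $i_1$ is bounded because $r>0$, so the solution is global. ∎

### C. Observer design

The observer treats the error of the best noncausal solution as measurement noise of unknown size. Its window is chosen by the intersection-of-intervals rule of adaptive estimation [18]. Related noise-adaptive differentiators are given in [12], [19].

Fix $M,\tau_0>0$. For a function $m:(0,\tau_0]\to\mathbb R$, consider the nested compact intervals

$$\mathcal I(\tau')=\bigcap_{\tau'\le\tau\le\tau_0}[\,m(\tau)-M\tau,\ m(\tau)+M\tau\,],\qquad 0<\tau'\le\tau_0 .\tag{15}$$

Let $\mathsf S(m)$ be the midpoint of the intersection of those that are nonempty. For any number $g$ and any $\tau_*\in(0,\tau_0]$,

$$|m(\tau)-g|\le M\tau\ \text{ on }[\tau_*,\tau_0]\quad\Longrightarrow\quad|\mathsf S(m)-g|\le2M\tau_*,\tag{16}$$

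because both $g$ and $\mathsf S(m)$ then lie in $\mathcal I(\tau_*)$.

For the converter, set $v(t)=v(0)$ for $t<0$ and
$$m_n(\tau)=C^0\,\frac{v(t_n)-v(t_n-\tau)}{\tau}.$$
The decision rule is

$$[t_n,t_{n+1})\ \text{is raising}\iff \mathsf S(m_n)+ke(t_n)<0,\tag{17}$$

with

$$M\ge\frac{2(E^++2\delta)}{L_1}+\frac{4\delta}{L_2},\qquad \tau_0\ge\frac{4\Lambda\delta}{M}+2\sqrt{\frac{C^0\delta}{M}} .\tag{18}$$

### D. Stability analysis

**Proposition 4.** If (8) holds and $x(0)\in\Omega$, the closed loop (1), (13), (14), (17) satisfies (10).

*Proof.* By Proposition 3, $|e|\le\delta$, so we may assume $\mathrm{OPT}(w)<\delta$. Choose $\eta\in(\mathrm{OPT}(w),\delta)$ and a solution $x^\circ$ with $\limsup|e^\circ|<\eta$. Put
$$\tilde e=e-e^\circ,\quad y=i_1-i_1^\circ,\quad \tilde z=i_2-i_2^\circ,\quad \tilde\ell=\ell(v,t)-\ell(v^\circ,t).$$
Then

$$L_1\dot y=E(\mu-\mu^\circ)-ry-\tilde e,\qquad C\dot{\tilde e}=y-\tilde z-\tilde\ell,\qquad L_2\dot{\tilde z}=\tilde e-R_2\tilde z .\tag{19}$$

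Let $A_0=\limsup|\tilde e|<2\delta$. Fix $A\in(A_0,2\delta)$ and $h'>h$, and put
$$B=A+\eta,\qquad \varepsilon=\sqrt\eta+h'+(A-A_0).$$
Constants in $O(\cdot)$ depend only on the circuit, $W$ and the design constants. We show that $A=O(\varepsilon)$. Letting $A\downarrow A_0$ then gives $\limsup|e|\le A_0+\eta=O(\sqrt\eta+h')$, and (10) follows.

**Step 1: bounds at large times.** Eventually,
$$|\tilde e|\le A,\quad|\tilde z|\le A/R_2,\quad|\tilde\ell|\le\Lambda_0A,\quad|e|\le B,\quad \operatorname{dist}(i_2,[z_L,z_H])\le B/R_2 .$$
Also $r|y|\le E^++2\delta$ eventually. By (18) and (19), $g:=j-j^\circ=y-\tilde z$ is then $M$-Lipschitz.

If $j>\max J$, then $i_1>\psi_+$, so $\mu=0$ and $j$ decreases by (6). The mirror statement holds below $J$. Thus eventually $j\in J$, and every late interval on which $\mu=0$ has length at most $T$. In particular, $j$, $j^\circ$, $y$ and $\tilde e$ are eventually Lipschitz with constants $O(1)$.

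**Step 2: times at which the switch can be on.** Let $\chi=C^0/C\le1$. For large $n$, (19) gives
$$|m_n(\tau)-\chi g(t_n)|\le\frac{M\tau}{2}+\chi\Lambda_0A+\frac{2C^0\eta}{\tau}.$$
This is at most $M\tau$ for $\tau\ge\tau_*:=2\chi\Lambda_0A/M+2\sqrt{C^0\eta/M}$, and $\tau_*\le\tau_0$. By (16),
$$|\mathsf S(m_n)-\chi g(t_n)|\le4\chi\Lambda_0A+4\sqrt{MC^0\eta}.$$
Hence, on the closure of every late raising interval,

$$y\le-\kappa\tilde e+4\Lambda A+O(\varepsilon)\tag{20}$$

holds with $\kappa=k/\chi$.

It also holds, with $\kappa=k$, at late times when $i_1\le\psi_-$ and $e\ge0$. At such times $j\le j_L-ke+B/R_2$. The mean of $j^\circ$ over a window of length $\tau$ is at least $j_L-\Lambda_0\eta-2C\eta/\tau$. Taking $\tau=\sqrt{C\eta/M}$ and using the Lipschitz bound gives $j^\circ\ge j_L-O(\sqrt\eta)$. Now (20) follows from $y=j-j^\circ+\tilde z$.

**Step 3: a nearly maximal excursion.** By symmetry, assume $\limsup\tilde e=A_0$. There are arbitrarily large times $s_1$ with

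$$\tilde e(s_1)\ge 2A_0-A\ge A-2\varepsilon,\qquad y(s_1)\ge-\Lambda A .\tag{21}$$

Otherwise, since $\limsup|\tilde z+\tilde\ell|\le\Lambda A_0$, the function $\tilde e$ would eventually decrease at a uniform rate whenever $\tilde e\ge2A_0-A$. This contradicts $\limsup\tilde e=A_0$.

Let $s_0\le s_1$ be the last time that lies in the closure of a raising interval or satisfies $i_1\le\psi_-$. On $(s_0,s_1)$ we have $\mu=0$. Hence $s_1-s_0\le T$, and on this interval

$$L_1\dot y\le-ry-\tilde e,\qquad C\dot{\tilde e}\le y+\Lambda A .\tag{22}$$

Write $y_0=y(s_0)$. For both values of $\kappa$, (5) gives $(\kappa+5\Lambda+2\gamma)T<C$. By Step 2, one of the following three cases occurs.

*Case 1: (20) holds at $s_0$, and $\tilde e\ge0$ on $[s_0,s_1]$.* Then $y(t)\le\exp(-\rho_1(t-s_0))\,y_0$, so (21) gives $y_0\ge-\exp(r\gamma)\Lambda A$. Using (22), $\kappa T<C$ and (20),
$$\kappa\tilde e(s_1)\le\kappa\tilde e(s_0)+\max(y_0,0)+\Lambda A\le(5+\exp(r\gamma))\Lambda A+O(\varepsilon).$$
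Since $\kappa\ge k$, (5) and (21) give $A=O(\varepsilon)$.

*Case 2: (20) holds at $s_0$, and $\tilde e<0$ somewhere in $[s_0,s_1]$.* By (20) and (22), $y\le(\kappa+4\Lambda+\gamma)A+O(\varepsilon)$ throughout the interval. Integrating from a time at which $\tilde e<0$ gives
$$C\tilde e(s_1)\le(\kappa+5\Lambda+\gamma)TA+O(\varepsilon).$$
Again $A=O(\varepsilon)$.

*Case 3: at $s_0$ we have $i_1\le\psi_-$ and $e=-\lambda\delta<0$.* Here $\lambda\le1$ and $\lambda\delta\le B$. Shift time so that $s_0=0$.

Solve the two current equations of (1) with $v\equiv v_\star$, $\mu=0$ and $w=w_L$, from $j(0)=a$ and $i_2(0)=z$. Denote the resulting $j(t)-j_L$ by $F(t;a,z)$. It is affine in $(a,z)$, with coefficients $\exp(-\rho_1t)$ and $\exp(-\rho_1t)-\exp(-\rho_2t)$, both in $[0,1]$.

The actual inductor current exceeds that of this frozen system, started from the same currents, by at most $\gamma B$. The actual line current is smaller by at most $B/R_2$. Since $\ell\ge j_L-\Lambda_0B$,
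$$C\dot e\le F(t;j(0),i_2(0))+(\gamma+\Lambda)B .$$

The inequality $i_1(0)\le\psi_-$ gives
$$j(0)\le j_L+\lambda\Delta+\Lambda B+\max(z_L-i_2(0),0).$$
Together with $\operatorname{dist}(i_2(0),[z_L,z_H])\le\Lambda B$, this implies
$$F(t;j(0),i_2(0))\le(1-\lambda)F(t;j_L,z_H)+\lambda F(t;j_H,z_H)+2\Lambda B .$$
By (6), each of the two functions on the right decreases whenever it is nonnegative. In particular $F(t;j_L,z_H)\le0$.

Now use the second test. The light run from $x_H$ lasts at most $T$, and its error $e_H$ stays in $[0,\delta]$. Comparing its currents with the frozen ones in the same way gives
$$F(t;j_H,z_H)\le C\dot e_H+(\gamma+\Lambda)\delta$$
during the run. At its end $\dot e_H=0$, so $F(t;j_H,z_H)\le(\gamma+\Lambda)\delta$ from then on. Therefore, for $t\le T$,
$$\int_0^tF(s;j_H,z_H)\,ds\le C\delta+T(\gamma+\Lambda)\delta .$$
Combining these estimates,
$$Ce(s_1)\le-C\lambda\delta+\lambda\big[C\delta+T(\gamma+\Lambda)\delta\big]+T(\gamma+3\Lambda)B\le(2\gamma+4\Lambda)TB .$$
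By (5) and (21), $A=O(\varepsilon)$ in this case too. ∎

### E. Optimality of the square root

**Proposition 5.** Statement (d) of Theorem 1 holds.

*Proof.* Keep $E,d_1,d_3$ constant and use the loads $(1-s)\ell_L+s\ell_H$ with $s\in[0,1]$. Let $j_0=(j_L+j_H)/2$. For $v$ near $v_\star$, these loads realize every current within $\Delta/4$ of $j_0$. By (6), the duty ratio can realize any slope $|\dot j^\circ|\le b/L_1$ while $x^\circ\in\mathcal D$ and $j^\circ\in J$.

We construct $w$ together with a comparison solution in $\mathcal D$. At *rest*, $s=1/2$, $e^\circ=0$ and $j^\circ=j_0$. For small $\epsilon>0$, a *pulse launched at time $a$* has three phases.

1. On $[a-\epsilon,a]$, keep $s=1/2$ and apply $\mu^\circ=1$. Then $j^\circ(a)\ge j_0+b\epsilon/L_1$ and $|e^\circ|\le\eta:=c_1\epsilon^2$, for a fixed $c_1$.
2. On $[a,a+T_0]$, keep $\mu^\circ=1$ and choose $s$ so that the load current equals $j^\circ$. Then $e^\circ$ is constant. Here $T_0>0$ is fixed, and small enough that $j^\circ\le j_0+\Delta/4$.
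3. Ramp $j^\circ$ back to $j_0$, with the load current equal to $j^\circ$. Then offset the load briefly to bring $e^\circ$ to zero, and resume rest.

Any sequence of separated pulses has $\mathrm{OPT}(w)\le\eta$. A pulse does not alter $w$ before its launch.

Let $\alpha=c_2\epsilon$, and add pulses one at a time. If permanent rest after the existing pulses gives $\limsup|e|\ge\alpha$, we are done. Otherwise there are arbitrarily late times $a$ at which $e$, $\tilde z$ and $j-j_0$ are all $O(\alpha)$: choose $a$ with $\dot e(a)$ close to zero. Launch the next pulse at such a time. By causality $x(a)$ is unchanged, so
$$y(a)\le-b\epsilon/L_1+O(\alpha+\eta).$$

Suppose that $|e|\le\alpha$ on $[a,a+T_0]$. There $\mu\le1=\mu^\circ$, so (19) gives
$$y\le-\exp(-\rho_1T_0)\,b\epsilon/L_1+O(\alpha+\eta).$$
Integrating the equation for $\tilde e$ over this interval yields $\epsilon=O(\alpha+\eta)$, with a constant independent of $c_2$. This is false when $c_2$ and $\epsilon$ are small. Thus every pulse forces $|e|>\alpha$ at some time, and the infinite sequence gives $\limsup|e|\ge c_2\sqrt{\eta/c_1}$. ∎

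*Proof of Theorem 1.* Propositions 2 and 3 give (b) and the necessity in (a). Propositions 4 and 5 give (c) and (d). By (6), each constant $w$ has an equilibrium at $v_\star$ with an admissible duty ratio, so $\mathrm{OPT}(w)=0$. Sufficiency in (a) follows from (b) and (c) with $h=0$. ∎

**Remark 1.** If the reference dynamics of [1] require a duty ratio in the closed interval $[0,1]$, then $\mathrm{OPT}(w)=0$. With $h=0$, every such disturbance with values in $W$ is rejected, even when the required duty ratio repeatedly sits at a limit. Its exosystem is never used.

**Remark 2.** The controller measures the state and uses only $v_\star$, $j_L$, $j_H$, $z_L$, $z_H$, $\delta$ and the constants $\Lambda,k,C^0,M,\tau_0$. It therefore attains the largest domain of every circuit that is consistent with these data and satisfies Assumption 1, (8) and (18). The domain itself need not be computed.

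**Remark 3.** Assumption 1 persists when $\delta$ is decreased. If it holds together with (8), the smallest achievable tolerance is therefore exactly
$$\delta^\star=\max\{-N(x_L),\,U(x_H)\}.$$

## IV. Extension to linear plants

The exponent $1/2$ comes from the relative degree of the converter. Consider a minimal single-input single-output plant

$$\dot x=\mathsf Ax+\mathsf Bu,\qquad e=\mathsf Cx+d(t),\qquad |u|\le1,\tag{23}$$

where $\mathsf A$ is Hurwitz and $d$ is any bounded measurable function. No bound on $d$ is known. By superposition, $d$ covers bounded references and bounded matched or mismatched disturbances. Causal controllers and $\mathrm{OPT}(d)$ are defined as before.

**Theorem 2.** Let (23) have relative degree $\nu$ and no zero on the imaginary axis.

(a) If all zeros lie in the open left half-plane, one controller that measures only $e$ achieves
$$\limsup|e|\le\mathrm{OPT}(d)+c\,\mathrm{OPT}(d)^{1/\nu}$$
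for every $d$ and every initial state.

(b) For every sufficiently small $\eta>0$, every causal controller has $\limsup|e|\ge c_0\eta^{1/\nu}$ for some $d$ with $\mathrm{OPT}(d)\le\eta$.

(c) If some zero lies in the open right half-plane, every causal controller has $\limsup|e|\ge c_0$ for some $d$ with $\mathrm{OPT}(d)=0$.

The constants $c,c_0>0$ depend only on the plant.

*Proof.* We use the standard normal form [20]. With $\xi=\mathsf Cx$, there are linear coordinates $(\xi,\dots,\xi^{(\nu-1)},\zeta)$ in which $\dot\zeta=Q\zeta+q\xi$, and the eigenvalues of $Q$ are the zeros. The input equals $\xi^{(\nu)}/(\mathsf C\mathsf A^{\nu-1}\mathsf B)$ plus a linear function of these coordinates. A tilde denotes the difference from a comparison solution $x^\circ$.

**(a)** Choose state coordinates with $\mathsf A+\mathsf A^\top\le-2\alpha I$, $\alpha>0$, and $|\mathsf B|=1$. Let $\limsup|e^\circ|<\eta$. The normal form gives
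$$y:=\mathsf B^\top\tilde x=\sum_{l<\nu}a_l\tilde e^{(l)}+g^\top\tilde\zeta$$
for fixed $a_l$ and $g$.

Let $\dot{\hat\zeta}=Q\hat\zeta+qe$. Take a smooth probability density $\omega$ supported in $(0,1)$, and put $\omega_\tau(s)=\omega(s/\tau)/\tau$. With $e=0$ at negative times, define
$$m_n(\tau)=\sum_{l<\nu}a_l(\omega_\tau^{(l)}*e)(t_n)+g^\top\hat\zeta(t_n),\qquad 0<\tau\le\tau_0=1 .$$
Apply $u=-\operatorname{sign}\mathsf S(m_n)$ on $[t_n,t_{n+1})$, with $h=0$.

Since $\mathsf A$ is Hurwitz, $\tilde x$ and its derivative are eventually bounded by constants of the plant. Thus, for fixed $M,c_1$ and large $n$,
$$|m_n(\tau)-y(t_n)|\le M\tau/2+c_1\eta\tau^{1-\nu}.$$
Use this $M$ in (15), and put $\tau_*=(2c_1\eta/M)^{1/\nu}$. If $\tau_*>1$, the bound on $\tilde x$ already gives $\limsup|\tilde x|=O(\eta^{1/\nu})$.

Otherwise, (16) shows that eventually $u=-\operatorname{sign}y$ whenever $|y|>\beta:=3M\tau_*$. At those times $y(u-u^\circ)\le0$. Let $\pi$ be the projection of $\tilde x$ onto the segment $[-\beta,\beta]\mathsf B$. The number $\mathsf B^\top(\tilde x-\pi)$ vanishes if $|y|\le\beta$, and otherwise has the sign of $y$. Hence
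$$\frac{d}{dt}\,\frac12|\tilde x-\pi|^2\le-\alpha|\tilde x-\pi|^2+\|\mathsf A\|\beta\,|\tilde x-\pi| .$$
So again $\limsup|\tilde x|=O(\eta^{1/\nu})$. Letting $\eta\downarrow\mathrm{OPT}(d)$ proves (a).

**Common construction for (b) and (c).** Let $x_a$ be the response from rest to an input pulse associated with a launch time $a$. For pulses with disjoint supports, put
$$x^\circ=\sum_ax_a,\qquad d=-\sum_a\mathbf 1_{\{t\ge a\}}\mathsf Cx_a .$$
Then $d$ is bounded, $e^\circ=\sum_a\mathbf 1_{\{t<a\}}\mathsf Cx_a$, and a new pulse does not alter $d$ before its launch.

Fix a threshold $\alpha'>0$ and add pulses one at a time. With finitely many pulses, $\mathrm{OPT}(d)=0$, so we stop if $\limsup|e|\ge\alpha'$. Otherwise $|\mathsf Cx|\le\alpha'$ eventually, since $d\to0$. It suffices to find an arbitrarily late pulse that forces $|e|>\alpha'$ at some time after its launch. The next pulse is placed after that time.

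**(b)** Use the pulse $u^\circ=1$ on $[a-\epsilon,a+1]$. Then $e^\circ=O(\epsilon^\nu)$ and $x_a(a)=\epsilon\mathsf B+O(\epsilon^2)$.

Take a smooth $\phi\ge0$ that equals $1$ near $0$ and vanishes near $1$. Integration by parts in the normal form gives a vector $\lambda$ with $\lambda^\top\mathsf B=1$ and a continuous $\phi_1$ such that every solution satisfies

$$\int_0^1\phi(t)\,u(a+t)\,dt=-\lambda^\top x(a)+\int_0^1\phi_1(t)\,\mathsf Cx(a+t)\,dt .\tag{24}$$

Before the pulse is added, averages over long late windows satisfy $\mathsf A\bar x+\mathsf B\bar u=o(1)$ and $|\mathsf C\bar x|\le\alpha'$. Since there is no zero at the origin, $\bar x=O(\alpha')$. Hence $\lambda^\top x(a)=O(\alpha')$ at arbitrarily late times $a$. Launch at such a time, after the earlier responses have decayed. Then
$$\lambda^\top\tilde x(a)=-\epsilon+O(\alpha'+\epsilon^2).$$

If $|e|\le\alpha'$ on $[a,a+1]$, then (24) applied to $\tilde x$, with $u-u^\circ\le0$, gives $\lambda^\top\tilde x(a)\ge-O(\alpha')$. This is a contradiction for $\alpha'=c_2\epsilon$ with $c_2$ and $\epsilon$ small.

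**(c)** Let $\Pi x$ be the spectral component of $\zeta$ in the unstable subspace of $Q$. Integrating its equation backward from infinity shows that every bounded solution satisfies

$$|\Pi x(a)|\le c_3\sup_{t\ge a}|\mathsf Cx(t)| .\tag{25}$$

Choose $\zeta_0\ne0$ in that subspace. As in noncausal inversion [21], there is a solution on $t\le0$ with $\xi\equiv0$ and $\zeta=\exp(Qt)\zeta_0$. It decays as $t\to-\infty$. Scale $\zeta_0$ so that its input satisfies $|u_*|\le1$.

As the $n$th pulse use $u_*(t-a)$ on $[a-n,a]$, starting from a large $n$. Since $\mathsf A$ is Hurwitz, the effect of truncation tends to zero as $n\to\infty$. Therefore $e^\circ\to0$, and $|\Pi x^\circ(a)|\ge|\zeta_0|/2$ for late launches.

Take $\alpha'=|\zeta_0|/(5c_3)$. Applying (25) before the pulse is added gives $|\Pi x(a)|\le c_3\alpha'$, and adding the pulse does not change $x(a)$. Thus $|\Pi\tilde x(a)|>c_3\alpha'$. After the launch $e=\mathsf C\tilde x$, so (25) forces $|e|>\alpha'$ at some later time. ∎

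## V. Numerical results

The values below follow from analytic bounds. No simulation or experiment is used.

Take the circuit of [1]: $L_1=L_2=110\ \mu$H, $C=1200\ \mu$F, $r=0.15\ \Omega$, $R_2=20\ \Omega$ and $v_\star=20$ V. Let all the following quantities vary arbitrarily and simultaneously.

| Quantity | Range |
|---|---|
| $E$ | 30 to 35 V |
| $R=1/G$ | 5 to 40 Ω |
| $I$ | 0 to 1 A |
| $P$ | 10 to 20 W |
| $d_1$ | −1 to 1 V |
| $d_3$ | −1.5 to 1.5 V |

The box includes loads with $RP=2v_\star^2$, which violate the passivity condition of [1].

**Case 1: verification of Assumption 1.** In SI units, $j_L=1$, $j_H=6$, $z_L=0.925$ and $z_H=1.075$. For $\delta=0.4$, take $\Lambda=0.23$, $k=1.5$, $b=3.6$ and $C^0=C$. Condition (3) is immediate. The left sides of (4) exceed $7.44$ and $18.7$, while $b+L_1S=7.4$. Moreover $\gamma<1.723$, so
$$(5+\exp(r\gamma))\Lambda<1.45,\qquad (k+5\Lambda+2\gamma)T<1160\ \mu\text{F}.$$
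Assumption 1 therefore holds for every $\delta\le0.4$ V. The values $M=7\times10^5$ A/s and $\tau_0=60\ \mu$s satisfy (18).

**Case 2: the smallest tolerance.** In the heavy run from $x_L$, the current $i_1$ starts at $1.925$ and obeys $L_1\dot i_1=9-e-0.15\,i_1$. While $e\ge-0.4$, we have $i_1\le\ell_H+i_2\le7.075$, so
$$\sigma\le5.15-7.93\,t/L_1 .$$
Integration bounds the voltage drop by $0.154$ V. Using this bound and $i_2\ge0.925$ gives
$$\sigma\ge4.97-8.87\,t/L_1,$$
so the drop exceeds $0.127$ V. In the light run from $x_H$, we have $C\dot v\le5.15-19\,t/L_1$, so the rise is below $0.065$ V.

By Remark 3,
$$0.127\ \text{V}<\delta^\star=-N(x_L)<0.154\ \text{V}.$$
With $\delta=\delta^\star$, the proposed controller holds this tolerance from $\Omega$ against every waveform in the table. No causal controller that satisfies (P2) can guarantee a smaller one.

## VI. Conclusion

Under explicit damping, headroom and slew-time inequalities, two step tests decide robust voltage regulation of a buck converter with a bounded time-varying ZIP load and a power line. A current-mode controller attains the largest domain. With vanishing update intervals, it rejects every admissible disturbance that can be rejected at all, and otherwise loses a square root relative to full preview. This loss is unavoidable. For stable scalar linear plants without imaginary-axis zeros, the zeros decide whether such a law exists, and the relative degree fixes its exponent.

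Three problems are left open.

- The solvability condition is not determined when Assumption 1 fails, for example when the line current can change faster than the inductor current.
- The converter analysis uses an ideal comparator and exact state measurements. Hysteresis, delay and sensor noise remain to be included.
- The boost converter is not covered. Theorem 2(c) suggests that its right-half-plane zero makes some knowledge of future disturbances necessary.
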